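# A Short Proof of Global Convergence for the Smoothing and Scaling Fletcher-Reeves Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Narushima and Yabe (2021) introduced a smoothing and scaling Fletcher-Reeves method for systems of nonsmooth equations. They assumed that the smoothing function is coercive for each positive smoothing parameter, that its Jacobian is nonsingular on a prescribed region, and that the merit function has a Lipschitz gradient near the initial level set. Their theorem states that the iterates then have accumulation points, all of which are solutions. We give a short, self-contained proof under the same assumptions. One elementary inequality and the Pythagorean theorem replace most of the original analysis. We also avoid the compactness of the level set, which the original proof uses but the assumptions do not imply.

**Key words:** *nonsmooth equations, smoothing method, Fletcher-Reeves method, Armijo line search, global convergence*

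**Mathematics Subject Classification:** *90C30, 90C06, 65H10*

## 1 Introduction

We study an iterative method for the system

$$F(x)=0,\qquad F:\mathbf R^n\to\mathbf R^n, \tag{1.1}$$

where $F$ is continuous and may fail to be differentiable. Complementarity problems and variational inequalities are typical sources of such systems [4]. Smoothing methods embed $F$ in a family of differentiable maps.

**Definition 1.1.** We call $\tilde F:\mathbf R\times\mathbf R^n\to\mathbf R^n$ a smoothing function of $F$ if it is continuously differentiable where $t>0$, and $\lim_{t\downarrow0}\tilde F(t,x)=\tilde F(0,x)=F(x)$ for each fixed $x$.

For $v=(t,x)$, put

$$H(v)=(t,\tilde F(v)),\qquad \Psi(v)=\tfrac12\|H(v)\|^2=\tfrac12\big(t^2+\|\tilde F(v)\|^2\big),$$

with the Euclidean norm. The zeros of the merit function $\Psi$ are the points $(0,x)$ with $F(x)=0$.

Qi, Sun and Zhou [9] applied a Newton method to $H$, keeping the iterates in a region where $t$ can be small only if $\Psi$ is small. Narushima [6] carried this framework over to conjugate gradient (CG) methods, and Narushima, Ootani and Yabe [7] gave a scaled variant. Narushima and Yabe [8] then combined it with the modified Fletcher-Reeves (FR) direction of Zhang, Zhou and Li [10]. The global convergence of this smoothing and scaling FR (SSFR) method is their main theorem [8, Theorem 4.7].

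The only earlier proof that we know is the one in [8]. It rests on seven auxiliary results, three of which are quoted from [6]. It then derives Zoutendijk's condition and expands the search direction in products of FR parameters.

Our proof has two main ingredients. The first is the inequality $t_k\le 2s_k+\|\tilde F(v_k)\|^2$, where $-s_k$ is the $t$-component of the search direction. It gives both strict descent and the uniform bound on the slope, with no subsequence argument. The second is an orthogonal decomposition of the direction, which gives both its slope and its growth rate. Besides these, we need one induction and the descent lemma. A further short lemma proves that the iterates are bounded. In [8] this is deduced from the compactness of the level set, which can fail under the stated assumptions.

Several of these tools come from earlier work. The projection form of a CG direction is due to Cheng [3]. Normalizing by the fourth power of the gradient norm and comparing with the harmonic series is the classical FR argument [1, 10]; see [5] for a recent use. The invariant region comes from [6, 9]. The descent estimate (3.3) and the use of the inverse Jacobian come from [8], and the inequality above is a quantitative form of [8, Lemma 3.3]. All that we use is proved below.

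Section 2 states the method, and Section 3 establishes its descent property. Section 4 proves the convergence theorem. Section 5 gives an example with an unbounded level set.

## 2 Preliminaries

Fix constants $\bar t\in(0,1]$, $\bar\gamma,\eta,\delta\in(0,1)$ and $0<\sigma\le\sigma'<1$. Define

$$\gamma(v)=\bar\gamma\min\{1,\Psi(v)\},\qquad \Omega_+=\{v=(t,x)\mid t>0,\ t\ge\bar t\gamma(v)\}.$$

A subscript $k$ denotes evaluation at the iterate $v_k=(t_k,x_k)$. We write $\nabla_x\tilde F$ for the transposed Jacobian in $x$, and $\nabla_t\tilde F$ for the row vector of $t$-derivatives. With

$$g_k=\nabla_x\tilde F_k\tilde F_k,\qquad p_k=\nabla_t\tilde F_k\tilde F_k,\qquad s_k=t_k-\bar t\gamma_k,$$

we have $\nabla\Psi_k=(t_k+p_k,\ g_k)$.

The search direction of [8] is $d_k=(-s_k,\tilde d_k)$. Here $\tilde d_k=0$ if $g_k=0$, and otherwise

$$\tilde d_k=-(\zeta_k+\theta_k)g_k+\beta_k\tilde d_{k-1},\qquad \beta_k=\frac{\|g_k\|^2}{\|\nabla\Psi_{k-1}\|^2},\qquad \theta_k=\frac{g_k^T\tilde d_{k-1}}{\|\nabla\Psi_{k-1}\|^2}, \tag{2.1}$$

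with the conventions $\tilde d_{-1}=0$ and $\beta_0=\theta_0=0$. The scaling factor is

$$\zeta_k=\begin{cases}1,&\eta\|g_k\|^2\ge-p_ks_k,\\ 1-p_ks_k/\|g_k\|^2,&\text{otherwise.}\end{cases} \tag{2.2}$$

We put $D_k=-\nabla\Psi_k^Td_k$.

**Algorithm SSFR.**

**Step 0.** Take any $x_0\in\mathbf R^n$, and set $t_0=\bar t$ and $k=0$.

**Step 1.** Stop if $F(x_k)=0$. Otherwise form $d_k$.

**Step 2.** Starting from $\alpha=1$, multiply $\alpha$ by factors in $[\sigma,\sigma']$ until

$$\Psi(v_k+\alpha d_k)\le\Psi_k-\delta\alpha D_k. \tag{2.3}$$

Call the accepted value $\alpha_k$.

**Step 3.** Set $v_{k+1}=v_k+\alpha_kd_k$, increase $k$ by one, and go to Step 1.

The case $\sigma=\sigma'$ is the algorithm analyzed in [8], and the general case is the variant called Step 3' there. If the algorithm stops, it has solved (1.1). As in [8], we therefore consider infinite runs.

## 3 Descent Property

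Let $P_k$ be the orthogonal projection onto $g_k^\perp$. For $g_k\ne0$, we have $\theta_kg_k=\beta_k(I-P_k)\tilde d_{k-1}$. Hence (2.1) is the orthogonal decomposition

$$\tilde d_k=-\zeta_kg_k+\beta_kP_k\tilde d_{k-1}. \tag{3.1}$$

If $g_k=0$, both sides vanish.

**Proposition 3.1.** *Assume that $\nabla_x\tilde F$ is nonsingular on $\Omega_+$. Then Algorithm SSFR is well defined. For all $k$, we have $v_k\in\Omega_+$, $0\le s_k<t_k\le1$, $t_{k+1}\le t_k$, $\Psi_{k+1}<\Psi_k$, and*

$$t_k\le2s_k+\|\tilde F_k\|^2, \tag{3.2}$$

$$D_k\ge(1-\eta)\|g_k\|^2+t_ks_k>0. \tag{3.3}$$

*Proof.* Suppose that $v_k\in\Omega_+$ and $t_k\le1$, as is true for $k=0$. Then $\gamma_k>0$, so $0\le s_k<t_k$. Inequality (3.2) follows from

$$2(t_k-s_k)=2\bar t\gamma_k\le2\Psi_k\le t_k+\|\tilde F_k\|^2.$$

If $g_k=0$, nonsingularity gives $\tilde F_k=0$, so that $p_k=0$, $\zeta_k=1$ and, by (3.2), $s_k>0$. In all cases, (3.1) gives

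$$D_k=\big(\zeta_k\|g_k\|^2+p_ks_k\big)+t_ks_k,$$

and the term in parentheses is at least $(1-\eta)\|g_k\|^2$ by (2.2). This proves (3.3).

Consequently $\nabla\Psi_k\neq0$, Step 2 terminates, and $\Psi_{k+1}<\Psi_k$. Finally,

$$t_k\ge t_{k+1}\ge t_k-s_k=\bar t\gamma_k\ge\bar t\gamma_{k+1}.$$

Since $\gamma_k>0$, this gives $v_{k+1}\in\Omega_+$ and completes the induction. □

## 4 Global Convergence

The following hypotheses are those of [8, Assumption 4.1].

**Assumption 4.1.**

**A1.** For each fixed $t>0$, $\|\tilde F(t,x)\|\to\infty$ as $\|x\|\to\infty$.

**A2.** The gradient $\nabla\Psi$ is Lipschitz continuous, with constant $L>0$, on a neighborhood $\mathcal N$ of $\mathcal L=\{v\mid\Psi(v)\le\Psi_0,\ 0\le t\le1\}$.

**A3.** The matrix $\nabla_x\tilde F$ is nonsingular on $\Omega_+$.

We may take $\mathcal N$ to be open. By Proposition 3.1, the iterates lie in $\mathcal L$, and $t_k$ decreases to a limit $\hat t\ge0$. Since $v_k\in\Omega_+$ and $\Psi_k\le\Psi_0$, we also have

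$$\Psi_k\le\kappa t_k,\qquad \kappa=\max\{1,\Psi_0\}/(\bar t\bar\gamma). \tag{4.1}$$

The first lemma is the usual descent lemma [2, Proposition A.24], truncated at the level $\Psi_0$ because $\mathcal N$ need not be convex.

**Lemma 4.2.** *Under Assumption 4.1, for all $k$ and all $w\in[0,1]\times\mathbf R^n$,*

$$\min\{\Psi(w),\Psi_0\}\le Q_k(w):=\Psi_k+\nabla\Psi_k^T(w-v_k)+\tfrac L2\|w-v_k\|^2. \tag{4.2}$$

*Proof.* Let $w=(\tau,x)$. By Definition 1.1, the case $\tau=0$ follows by letting $\tau\downarrow0$. So we may assume that $\tau>0$, and also that $Q_k(w)<\Psi_0$. By convexity, $Q_k\le\Psi_0$ on the segment from $v_k$ to $w$. Integrating A2 gives $\Psi\le Q_k$ along this segment for as long as it stays in $\mathcal N$. By continuity, a first point outside $\mathcal N$ would satisfy $\Psi\le Q_k\le\Psi_0$ and thus belong to $\mathcal L\subset\mathcal N$. There is therefore no such point, and $\Psi(w)\le Q_k(w)$. □

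The next lemma is immediate from A2 if $\mathcal L$ is taken to be bounded, as in [8]. We prove it from the assumptions as stated.

**Lemma 4.3.** *Under Assumption 4.1, the sequences $\{v_k\}$ and $\{\nabla\Psi_k\}$ are bounded.*

*Proof.* Taking $w=(0,x_k)$ in (4.2) gives $0\le\Psi_k-t_k\nabla_t\Psi_k+\frac L2t_k^2$. Hence $\nabla_t\Psi_k\le\kappa+L/2$ by (4.1). Taking $w=(t_m,x_k)$ with $k\ge m\ge1$ now gives

$$\min\{\Psi(t_m,x_k),\Psi_0\}\le\Psi_1+(\kappa+L)(t_m-\hat t).$$

Fix $m$ so large that the right side is less than $\Psi_0$. Then $\Psi(t_m,x_k)<\Psi_0$ for all $k\ge m$, and A1 at $t=t_m$ shows that $\{x_k\}$ is bounded. The gradients are then bounded by A2. □

**Theorem 4.4.** *Under Assumption 4.1, let $\{v_k\}$ be an infinite sequence generated by Algorithm SSFR. Then $\{v_k\}$ has an accumulation point, $t_k\to0$, and $F(x_k)\to0$. Every accumulation point has the form $v^*=(0,x^*)$ and satisfies $H(v^*)=0$, so $x^*$ solves (1.1).*

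*Proof.* Accumulation points exist by Lemma 4.3. Suppose that $\hat t>0$. Below, $k\ge1$, and all implied constants are independent of $k$.

The closure of $\{v_k\}$ is a compact subset of $\Omega_+$, so $(\nabla_x\tilde F_k)^{-1}$ and $\nabla_t\tilde F_k$ are bounded. Thus $\|\tilde F_k\|$ and $|p_k|$ are both $O(\|g_k\|)$. Using (3.2), (3.3) and (2.2), we obtain

$$\hat t\le2s_k+\|\tilde F_k\|^2=O(D_k),\qquad \hat t\le\nabla_t\Psi_k-p_k=O(\|\nabla\Psi_k\|),\qquad \|\zeta_kg_k\|=O(1).$$

In particular, $D_k$ and $\|\nabla\Psi_k\|$ are bounded away from zero.

Apply the Pythagorean theorem to (3.1), and use $\beta_k\le\|\nabla\Psi_k\|^2/\|\nabla\Psi_{k-1}\|^2$. This gives

$$\frac{\|\tilde d_k\|^2}{\|\nabla\Psi_k\|^4}\le\frac{\|\tilde d_{k-1}\|^2}{\|\nabla\Psi_{k-1}\|^4}+O(1).$$

Since $\nabla\Psi_k$ and $s_k$ are bounded, summation yields $\|d_k\|^2=O(k)$.

If $\alpha_k<1$, then some trial value $\alpha\le\min\{1,\alpha_k/\sigma\}$ violated (2.3). The number $\Psi_k-\delta\alpha D_k$ is then smaller than both $\Psi(v_k+\alpha d_k)$ and $\Psi_0$. Since $t_k-\alpha s_k\in(0,1]$, inequality (4.2) applies and gives

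$$(1-\delta)D_k<\tfrac L2\,\alpha\|d_k\|^2.$$

So $1/\alpha_k=O(k)$, whether or not $\alpha_k=1$. By (2.3), there is a constant $c>0$ such that

$$\Psi_k-\Psi_{k+1}\ge\delta\alpha_kD_k\ge c/k.$$

The harmonic series diverges, so this contradicts $\Psi\ge0$. Hence $t_k\to0$.

Finally, (4.2) at $w=(0,x_k)$, together with (4.1) and Lemma 4.3, gives

$$\min\{\tfrac12\|F(x_k)\|^2,\Psi_0\}=O(t_k).$$

As $\Psi_0>0$, it follows that $F(x_k)\to0$. By continuity of $F$, every accumulation point $(0,x^*)$ satisfies $H(0,x^*)=(0,F(x^*))=0$. □

**Remark 4.5.** The proof in [8] estimates $\zeta_k$ itself, but with $\|g_k\|$ in a denominator where (2.2) has $\|g_k\|^2$. That computation in fact bounds $\|\zeta_kg_k\|$, which is all that is needed.

## 5 An Example

This section is not needed for the proof. It shows that Assumption 4.1 allows an unbounded level set, so Lemma 4.3 cannot be replaced by an appeal to compactness. Let $n=1$, $\bar t=1$, $r=\sqrt{1+x^2}$, and

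$$F(x)=\frac xr,\qquad \tilde F(t,x)=\frac xr\sqrt{|1+tr|}.$$

For $t>0$, we have $|\tilde F(t,x)|\sim\sqrt{t|x|}$ as $|x|\to\infty$, and

$$\nabla_x\tilde F=\frac{\sqrt{1+tr}}{r^3}+\frac{tx^2}{2r^2\sqrt{1+tr}}>0.$$

Thus A1 and A3 hold. On the open set $\mathcal N=\{(t,x)\mid-1/r<t<2\}$, which contains $\mathcal L$,

$$2\Psi=t^2+1-r^{-2}+t(r-r^{-1}).$$

Since $r\ge1$ and $|r'|,|r''|\le1$, the right side has bounded second derivatives on the convex strip $|t|<2$. So A2 holds as well. However, $\Psi(0,x)<\frac12\le\Psi_0$ for every $x$, and hence $\mathcal L$ contains the whole line $t=0$.

## 6 Conclusion

We have given a short proof of the global convergence theorem of Narushima and Yabe under its original assumptions. If the smoothing parameter stayed away from zero, the slopes would do so as well, and the squared lengths of the directions would grow at most linearly. The merit function would then fall by at least a constant multiple of $1/k$ at step $k$, which is impossible. The proof requires no compactness of the level set, and it also shows that the unsmoothed residual $F(x_k)$ tends to zero.
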